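# Private Recommendations, Public Charts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much exploration a recommender can induce when her recommendations are private but total consumption is published every Δ units of time. The setting is the good-news model of Che and Hörner (2018), with commitment and an unfavorable prior, in the limit where the background learning rate ρ vanishes. Let θ be the rate at which exploration initially grows when nothing is published. Exploration can take off if and only if θΔ > 1, and its fastest growth rate is then θ − 1/Δ. The largest attainable probability of discovering a good product is computed explicitly. When feedback is fast enough (λΔ ≥ 1), and before background learning accumulates, it is the survival probability of a branching process with negative binomial offspring. Take-off requires withholding good news: a recommender who promptly promotes every product she knows to be good fails at every finite Δ. *JEL Codes:* D82, D83.

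## I. Introduction

A platform can keep its recommendations private, but it can rarely keep their consequences private. Books have bestseller lists, films have box-office returns, and songs have weekly charts. A user who does not know what anyone else was advised to do may still know how many people did it.

This matters for social learning. Che and Hörner (2018), henceforth CH, show how a recommender can get users to try an unpromising product. She recommends it to everyone once she learns that it is good, and to a few users ("spam") while she has no news. Spam is obeyed because it might be genuine. It produces news, which supports more spam, so an arbitrarily small amount of background learning sets off a chain reaction. One chart interrupts the chain. Either it shows a surge in consumption or it does not, and later users learn what the recommender knew.

How often can charts be published before the chain reaction becomes impossible? And when it is possible, how far can it go? I answer both questions for CH's baseline model as background learning vanishes, optimizing over all policies, including random ones. There are three findings.

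First, there is a threshold. Let $p^0$ be the prior, $c>p^0$ the cost of consumption, and $\lambda$ the feedback rate. Exploration can take off if and only if the interval $\Delta$ between charts exceeds

$$\frac1\theta=\frac{c-p^0}{\lambda p^0(1-c)}.$$

Above the threshold, the best growth rate is $\theta-1/\Delta$, against $\theta$ without charts. Each chart costs a factor of $e$.

Second, the chain reaction stops before all good products are found, however patient the recommender is. Every policy obeys a single budget constraint on credibility. That constraint is asymptotically tight and gives a formula for the probability of discovery. CH's formula for public recommendations reappears as one of its three cases.

Third, the recommender must hold back good news. In CH, sharing it at once is optimal under both private and public recommendations. With periodic charts, prompt sharing rules out take-off. She must instead promote good products in installments, treating those that wait exactly like products about which she knows nothing.

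Section II gives an example and Section III the model. Sections IV–VI contain the three findings. Section VII considers other forms of publication, Section VIII discusses earlier work, and Section IX concludes. Proofs are in the appendices.

## II. Illustrative Example

Let $p^0=1/2$ and $c=2/3$. To isolate the issue of credibility, suppose the designer already knows the product's quality, and ask how much consumption she can secure for a bad product. A unit mass of users arrives each period, and each period's total is then published. Users follow a recommendation if it is at least twice as likely for a good product as for a bad one.

If she recommends a good product to everyone in period 1, she can recommend a bad one to half of the users. The first chart then reveals the quality, and total spam is $1/2$.

Suppose instead that she promotes a good product to everyone starting in period 1 or period 2, with equal probability. In period 1 she recommends any unpromoted product, good or bad, to a third of the users. They comply, since a good product is recommended with probability $\frac12+\frac12\cdot\frac13=\frac23$. A chart showing $1/3$ is now inconclusive, so in period 2 she can spam another quarter of the users. The total is $7/12$.

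With $J$ equal installments, total spam is $\sum_{j=1}^J 1/(J+j)$, which increases to $\ln 2$. A given stock of good news thus buys more exploration when it is released slowly, but it still buys only a finite amount. In the full model, exploration replenishes the stock. The question is whether it does so quickly enough.

## III. Model

A product is good ($\omega=1$) with probability $p^0$ and bad ($\omega=0$) otherwise. Short-lived agents arrive at unit rate on $[0,\infty)$. Consuming yields $\omega-c$, where $0<p^0<c<1$. If a fraction $a_t$ of arriving agents consume a good product, the designer privately receives conclusive good news at rate $\lambda(\rho+a_t)$, where $\lambda,\rho>0$. A bad product generates no news. Let $\tau$ be the time of the first news, and let $P_\omega$ and $E_\omega$ denote probability and expectation given $\omega$.

**Policies.** The designer commits to a policy and has a private randomizing device $\xi$. Before news arrives, she privately recommends the product to a randomly chosen fraction $a_t=\alpha_t(\xi)$ of agents. Afterwards the fraction is $a_t=\gamma_t(\xi,\tau)$. Both functions are measurable with values in $[0,1]$, and are otherwise unrestricted.

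**Charts.** Period $n=0,1,\dots$ is the interval $[n\Delta,(n+1)\Delta)$. Write $X_t=\int_0^t a_v\,dv$ and $A_n=X_{(n+1)\Delta}-X_{n\Delta}$. An agent in period $n$ observes the date, his own recommendation, and the charts $A_0,\dots,A_{n-1}$. The charts are the only addition to CH's environment. Define

$$z=\frac{p^0(1-c)}{(1-p^0)c}\in(0,1),\qquad \theta=\frac{\lambda z}{1-z},\qquad \kappa=\lambda\Delta,\qquad g=\theta-\frac1\Delta .$$

**Incentives.** A policy is incentive compatible (IC) if, for every $t$ in period $n$ and every bounded function $\Pi\ge0$ of $A_0,\dots,A_{n-1}$,

$$E_0[\Pi a_t]\le zE_1[\Pi a_t], \tag{1}$$

and the reverse inequality holds with $1-a_t$ in place of $a_t$. These conditions say that agents are willing to consume when the product is recommended and to abstain when it is not.

**Beliefs.** The designer's no-news odds, divided by $c/(1-c)$, are

$$y_t=z\exp\Big(-\lambda\rho t-\lambda\int_0^t\alpha_v\,dv\Big).$$

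Since $P_1(\tau>t\mid\xi)=y_t/z$, every bounded function $Y$ of $(a_v)_{v\le t}$ satisfies

$$zE_1[Y;\tau>t]=E_0[Yy_t]. \tag{2}$$

**Objectives.** Let $D(t)$ be the supremum of $P_1(\tau\le t)$ over IC policies. This is the largest probability of discovering a good product by time $t$. For a discount rate $r>0$, let

$$w=\sup_{\text{IC}}\int_0^\infty re^{-rt}\big(E_1a_t-E_0a_t/z\big)\,dt .$$

This is optimal welfare as a share of welfare under complete information. By (1) and (2), the term in parentheses lies between $0$ and $P_1(\tau\le t)$. It equals the upper bound under full transparency, $a_t=\mathbf 1\{\tau\le t\}$, and switching to full transparency at any date preserves IC. Hence

$$\sup_t e^{-rt}D(t)\le w\le\int_0^\infty re^{-rt}D(t)\,dt. \tag{3}$$

Full transparency from the start yields $\lambda\rho/(r+\lambda\rho)$.

Throughout, $z,\lambda,\Delta$ are fixed. The letter $C$ denotes positive constants that do not depend on $\rho$, $r$, time, or the policy. The symbol $\asymp$ means that a ratio stays bounded away from zero and infinity as $\rho\to0$.

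## IV. Take-Off

Background learning alone discovers a good product by time $t$ with probability at most $\lambda\rho t$. The first result says when the designer can do substantially better.

**Proposition 1.**

*(i) If $\theta\Delta>1$, then for all small $\rho$ and all $t\ge\Delta$,*

$$C^{-1}\min\{1,\rho e^{gt}\}\le D(t)\le C\min\{1,\rho e^{gt}\}.$$

*(ii) If $\theta\Delta<1$, then $D(t)\le C\rho(1+t)$ for all $\rho$ and $t$.*

In case (i), discovery becomes substantial around the *take-off date*

$$T_\rho=\frac{\ln(1/\rho)}{g}.$$

In case (ii), it takes time of order $1/\rho$, as it would with no user exploration. Proposition 4 covers the boundary $\theta\Delta=1$.

**Corollary 2.** *Fix $r>0$. If $g>r$, then $w\asymp\rho^{r/g}$. If $g<r$, then $w\asymp\rho$, the same order as under full transparency.*

At $\rho=0$, CH's condition for exploration to be worthwhile, $p^0>p^*$, is equivalent to $\theta>r$. The condition $g>r$ is the same inequality with discount rate $r+1/\Delta$.

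The policy behind part (i) divides each period in two. During the first $\Delta-1/\theta$ units of time, the designer promotes the product to everyone if she has good news, and otherwise spams as much as incentives allow. Her stock of undisclosed good news grows at a rate close to $\theta$.

During the final $1/\theta$ units, she holds spam constant and starts no new promotions. News arriving in this window leaves no trace in the chart and can be used in the next period. The window is just long enough to replace the stock that the chart exposes. The stock is therefore multiplied by about $e^{\theta\Delta-1}$ per period. The upper bound shows that no policy, random or otherwise, achieves a higher growth rate.

## V. The Extent of Discovery

Without charts, a patient designer can keep spamming until she is nearly sure to have found any good product. With charts she faces the following constraint.

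**Lemma 3.** *For every IC policy and every $n$,*

$$E_0\big[(1-y_{n\Delta})\,e^{-X_{n\Delta}/\Delta}\big]\ge1-z. \tag{4}$$

The inequality comes from sampling one agent in each period and asking whether any sampled agent consumes. The first one who does must be willing to. So the event that none does must be sufficiently likely when the product is bad.

It turns out that (4) is the only obstacle in the limit. Let $s\ge0$ stand for accumulated background learning $\lambda\rho t$, and let $q_0(s)$ be the smallest root in $(0,1]$ of

$$q=e^{-s}\Big(\frac{1-z}{1-zq}\Big)^{\kappa}. \tag{5}$$

**Proposition 4.** *Let $\rho\to0$ and $\lambda\rho t_\rho\to s\in[0,\infty)$. If $s=0$ and $\theta\Delta>1$, suppose also that $t_\rho-T_\rho\to\infty$. Then $D(t_\rho)\to1-q(s)$, where*

$$q(s)=\begin{cases}
q_0(s) & \text{if } 1-\kappa\le zq_0(s),\\[6pt]
\dfrac{1-z}{\kappa}\Big(\dfrac{z}{1-\kappa}\Big)^{1/\kappa-1}e^{-s/\kappa} & \text{if } zq_0(s)<1-\kappa<ze^{-s},\\[10pt]
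\dfrac{(1-z)e^{-s}}{1-ze^{-s}} & \text{if } ze^{-s}\le1-\kappa .
\end{cases}$$

*Moreover, $q(0)<1$ if and only if $\theta\Delta>1$.*

The three cases reflect two ways of spending good news. The designer can release it in small installments, as in Section II. Or she can pool it with a random *campaign*, in which a product with no news is recommended to everyone. The limit is approached by installments alone in the first case, and by a campaign alone in the third. In the second case she uses installments until $y$ falls to $1-\kappa$ and then spends the rest on a campaign.

The third expression equals $e^{-s}(1-F)$, where $F$ is the campaign probability in CH's equation (7). In that range, privacy between charts adds nothing to the limiting probability of discovery.

The first case always applies when $\kappa\ge1$. At $s=0$, the right side of (5) is the generating function of a negative binomial distribution with mean $\theta\Delta$. Its smallest fixed point is the extinction probability of the corresponding Galton–Watson process (Athreya and Ney, 1972). For $p^0=1/2$ and $c=2/3$, the discovery probability $1-q(0)$ is zero when $\lambda\Delta\le1$. It is about $0.62$ when $\lambda\Delta=2$ and about $0.84$ when $\lambda\Delta=3$.

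The date and the extent of take-off together determine a patient designer's welfare.

**Corollary 5.** *Let $r\to0$ and $\rho/r\to0$. If $\theta\Delta\le1$, then $w\to0$. If $\theta\Delta>1$, then*

$$w=\big(1-q(0)\big)\rho^{r/g}+o(1).$$

## VI. Withholding Good News

Call a policy *prompt* if $\gamma\equiv1$. CH's optimal private and public policies are both prompt.

**Proposition 6.** *For every finite $\Delta$, every prompt IC policy satisfies $P_1(\tau\le t)\le C\rho(1+t)$. Hence, for fixed $r<g$, the welfare attainable with prompt policies is a vanishing fraction of $w$ as $\rho\to0$.*

A prompt designer can conceal only news that arrives just before a chart, unless she imitates the resulting surge with random spam. The proposition shows that such imitation cannot carry enough credibility from one period to the next.

## VII. Extensions

### VII.A. Finer Charts and Richer Messages

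The upper bounds use no incentive condition other than (1). That condition holds under any system of messages, because an agent who can abstain earns a nonnegative expected surplus conditional on the charts. The policies used for the lower bounds remain IC if each chart reports the entire past consumption path (Lemma 8). All the results above therefore hold with arbitrary messages, and for any level of detail between period totals and the full path.

### VII.B. A Reporting Lag

Suppose consumption is reported continuously with lag $\Delta$, so that an agent at time $t$ sees $(X_v)_{v\le t-\Delta}$. The threshold is the same.

**Proposition 7.** *Under a reporting lag, $D(t)\le C\rho t$ if $\theta\Delta<1$. If $\theta\Delta>1$, then $\liminf_{\rho\to0}D(t_\rho)\ge1-q(0)>0$ whenever $t_\rho-T_\rho\to\infty$.*

The exact growth rate, the exact extent of discovery, and Proposition 6 are claimed only for periodic charts.

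## VIII. Related Literature

CH solve the cases in which past recommendations are never observed or are observed immediately. Their footnote 26 points out that observation of the past is what separates the two. The model, the growth of credibility through spam, and the random campaign are theirs. Kremer, Mansour and Perry (2014) and Mansour, Slivkins and Syrgkanis (2015) also show how exploration can build on itself when history is hidden. Lyu (2024) studies recommendation design with general feedback signals.

Closest in motivation are Bahar, Smorodinsky and Tennenholtz (2016), whose agents see their neighbors' actions. One trial reveals an action's value in their model, and they give conditions on the network under which exploration is asymptotically efficient. Their device of dividing the favorable event into pieces, used one at a time, anticipates the installments here. Bahar, Smorodinsky and Tennenholtz (2019) let agents see a predecessor's payoff, and Chakarov, Cohen and Srebro (2026) allow general outside information. In the present paper, everyone sees the aggregate and feedback is gradual. This leads to an exact threshold and to a discovery probability strictly between zero and one.

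Haghtalab, Qiao and Yang (2025) study leaks in static private persuasion, where suppressing some positive recommendations provides robustness. Knoepfle and Salmi (2024) find that delaying good news is optimal for a different reason, namely that forward-looking agents would otherwise wait. Hendricks, Sorensen and Wiseman (2012) study learning from aggregate purchases without a designer.

Two techniques are borrowed. The passage from (4) to the upper bound in Proposition 4 is a concavification argument, as in Kamenica and Gentzkow (2011). The schedule in Section IV, which first grows a stock and then stores it, resembles the optimal life cycle of an insect colony in Macevicz and Oster (1976).

## IX. Conclusion

When consumption is hidden, any positive seed of information can set off social learning. When it is published periodically, a small seed suffices only if charts are more than $1/\theta$ apart, and only if the recommender delays the promotion of some good products. Even then, a computable share of good products stays undiscovered until background learning has had time to work.

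These results describe the limit of a severe cold start. I have not characterized the optimal policy at fixed $r$ and $\rho$, or the order of welfare when $g=r$. Charts are also assumed to be exact, and the effect of noise in them remains open.

## Appendix I. Proof of Lemma 3 and Two Auxiliary Lemmas

**Proof of Lemma 3.** Let $\Lambda_n=\prod_{j<n}(1-A_j/\Delta)$. Apply (1) with weight $\Lambda_j/\Delta$ and integrate over period $j$ to get

$$E_0[\Lambda_j-\Lambda_{j+1}]\le zE_1[\Lambda_j-\Lambda_{j+1}].$$

Summing over $j<n$ gives $E_0\Lambda_n-zE_1\Lambda_n\ge1-z$. By (2), $zE_1\Lambda_n\ge E_0[\Lambda_ny_{n\Delta}]$. Since $\Lambda_n\le e^{-X_{n\Delta}/\Delta}$, inequality (4) follows. □

Define $f(y)=(1-y)y^{1/\kappa}$ on $[0,1]$. It increases strictly up to $y^\circ=1/(1+\kappa)$ and then decreases strictly. Also, $z-y^\circ$ has the sign of $\theta\Delta-1$. Under $P_0$ we have $e^{-X_{n\Delta}/\Delta}=e^{\rho n}(y_{n\Delta}/z)^{1/\kappa}$, so (4) reads

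$$E_0f(y_{n\Delta})\ge f(z)e^{-\rho n}. \tag{6}$$

The next lemma supplies the policies used for the lower bounds.

**Lemma 8.** *Let $\alpha_t$ be deterministic, with associated path $y_t$. Let $b_t$ be nondecreasing and right-continuous, with $b_{0-}=1-z$ and*

$$b_t\le1-y_t,\qquad \alpha_t=1-b_{n\Delta-}/b_t\quad\text{for } t \text{ in period } n. \tag{7}$$

*(a) Some IC policy has no-news path $\alpha$.*

*(b) At any date $n\Delta$, with state $(b,y)=(b_{n\Delta-},y_{n\Delta})$, this policy has an IC continuation such that, for all $T\ge0$,*

$$zP_1(\tau>n\Delta+T)\le\frac{yb}{1-y}+e^{-\lambda T}.$$

*Both policies remain IC if charts report the entire past consumption path.*

**Proof.** (a) Let $\sigma=\inf\{t:b_t\ge1-y_\tau\}$, with $\sigma=\infty$ if no news arrives. For $t<\tau$ we have $b_t\le1-y_t<1-y_\tau$, so $\sigma\ge\tau$. Recommend to a fraction $\alpha_t$ before $\sigma$ and to everyone from $\sigma$ on. Under $P_1$, $y_\tau$ is uniform on $(0,z)$. Hence $zP_1(\sigma>t)=1-b_t$.

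Consider $t$ in period $n$. If $\sigma<n\Delta$, the charts reveal that the product is good, because $\alpha<1$, and everyone is told to consume. Otherwise past consumption is exactly $\alpha$. The probability of this history together with a recommendation is $\alpha_t$ under $P_0$. Its probability under $P_1$, multiplied by $z$, is

$$(b_t-b_{n\Delta-})+\alpha_t(1-b_t)=\alpha_t.$$

So (1) holds with equality. For this history and no recommendation, the two quantities are $1-\alpha_t$ and $(1-\alpha_t)(1-b_t)$, so abstaining is optimal.

(b) Continue any promotion that has already begun. Define the *reserve*

$$h=1-b-y=zP_1(\tau\le n\Delta\le\sigma).$$

If $\sigma\ge n\Delta$, start a campaign with probability one if there is news, and with probability $\phi=h/(1-y)$ if there is none. In a campaign, recommend to everyone forever. Otherwise recommend to no one.

A campaign has weight $\phi$ under $P_0$ and weight $h+\phi y=\phi$ under $zP_1$. Its absence has weights $1-\phi$ and $(1-\phi)y$. Later charts add no information, so the continuation is IC. Finally,

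$$zP_1(\tau>n\Delta+T)\le(1-\phi)y+e^{-\lambda T},$$

and $1-\phi=b/(1-y)$. □

For the upper bounds, fix an IC policy and a number $\eta\in(0,\Delta)$. Define

$$\Pi_n=\prod_{j<n}(1-A_j/\eta)^+,\qquad H_n=zE_1[\Pi_n;\tau\le n\Delta].$$

Thus $H_n$ measures good news on histories with little past consumption, and $H_0=0$. For a given $n$ and $t=n\Delta+v$ with $v\in[0,\Delta]$, put

$$G(v)=zE_1[\Pi_n;\tau\le t],\qquad u(v)=zE_1[\Pi_na_t;\tau\le t].$$

**Lemma 9.** *The function $G$ is absolutely continuous, with*

$$G'\le\lambda\rho+\theta u\ \text{ a.e.},\qquad u(v)\le G(v)\le e^{\theta v}(H_n+\kappa\rho). \tag{8}$$

*Moreover, for a constant $C$ that may depend on $\eta$,*

$$P_1(\tau\le n\Delta)\le C\sum_{j<n}(H_j+\rho). \tag{9}$$

**Proof.** By (1), (2) and $y_t\le z$,

$$(1-z)E_0[\Pi_na_t]\le E_0[\Pi_na_t(1-y_t)]\le u(v). \tag{10}$$

By (2), $G(v)=zE_1\Pi_n-E_0[\Pi_ny_t]$. Therefore $G$ is absolutely continuous and

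$$G'(v)=\lambda E_0[\Pi_ny_t(\rho+a_t)]\le\lambda\rho+\theta u(v).$$

Clearly $u\le G$, and Gronwall's inequality completes (8). Integrating (10) then gives $E_0[\Pi_nA_n]\le C(H_n+\rho)$.

Along every path,

$$1-e^{-\lambda X_{n\Delta}}\le(1-\Pi_n)+\lambda\Pi_nX_{n\Delta}\le(1/\eta+\lambda)\sum_{j<n}\Pi_jA_j .$$

Since $P_1(\tau\le n\Delta)\le\kappa\rho n+E_0[1-e^{-\lambda X_{n\Delta}}]$, inequality (9) follows. □

## Appendix II. Proofs of Proposition 1 and Corollary 2

**Upper bound in (i).** Take any $\vartheta\ge\theta$ with $\vartheta\Delta>1$, and set $\eta=1/\vartheta$. Consumption during the last $\eta$ units of period $n$ is at most $\min\{\eta,A_n\}$. Using this fact and then (8),

$$\begin{aligned}
G(\Delta)-H_{n+1}&=zE_1\big[\Pi_n\min\{1,A_n/\eta\};\ \tau\le(n+1)\Delta\big]\\
&\ge\vartheta\int_{\Delta-\eta}^{\Delta}u(v)\,dv\\
&\ge G(\Delta)-G(\Delta-\eta)-\kappa\rho .
\end{aligned}$$

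Hence

$$H_{n+1}\le G(\Delta-\eta)+\kappa\rho\le e^{\vartheta\Delta-1}(H_n+2\kappa\rho).$$

Iterating and applying (9) with $n=\lceil t/\Delta\rceil$ gives

$$D(t)\le C\rho\,e^{(\vartheta-1/\Delta)t}\qquad\text{for all } t\ge0, \tag{11}$$

where $C$ depends on $\vartheta$. When $\theta\Delta>1$, take $\vartheta=\theta$.

**Lower bound in (i).** Let $\eta=1/\theta$ and $R=e^{g\Delta}>1$. In period $n$, set $b_t=1-y_t$ up to time $t^*=(n+1)\Delta-\eta$, and keep $b_t$ constant for the rest of the period. Define $\alpha$ by (7), with $y$ solving $\dot y=-\lambda(\rho+\alpha)y$. Lemma 8(a) applies. Write

$$h_n=1-b_{n\Delta-}-y_{n\Delta},\qquad d_n=z-y_{n\Delta},\qquad \theta_n=\frac{\lambda y_{n\Delta}}{1-y_{n\Delta}} .$$

The quantity $k_t=b_t-b_{n\Delta-}$ starts period $n$ at $h_n$. Throughout the period $\alpha_t=k_t/b_t\ge k_t/(1-y_t)$, so

$$-\dot y_t\ge\lambda\rho y_t+\theta_{n+1}k_t.$$

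Before $t^*$ we have $\dot k=-\dot y$. After $t^*$, $k$ is constant, and $h_{n+1}=y_{t^*}-y_{(n+1)\Delta}$. It follows that

$$h_1\ge\lambda\rho\eta\,y_\Delta,\qquad h_{n+1}\ge\eta\theta_{n+1}e^{\theta_{n+1}(\Delta-\eta)}h_n. \tag{12}$$

By (11), $d_n\le C_0\rho R^n$ for some constant $C_0$. Fix $\delta\in(0,z/2]$, and let $N$ be the largest integer with $C_0\rho R^N\le\delta$. For small $\rho$ we have $N\ge1$, and $N\Delta-T_\rho$ stays bounded as $\rho\to0$.

The logarithm of the multiplier in (12) is a smooth function of $y_{(n+1)\Delta}$ on $[z/2,z]$, and it equals $\ln R$ at $z$. For $n<N$, the multiplier is therefore at least $Re^{-Cd_{n+1}}$. Since $\sum_{j\le N}d_j\le R/(R-1)$, there is a constant $C_1$ with

$$h_n\ge\rho R^n/C_1\quad(1\le n\le N),\qquad h_N\ge\frac{\delta}{C_0C_1R},\qquad d_N\le\delta. \tag{13}$$

Finally, $zD(t)\ge d_n\ge h_n$ for $n=\min\{\lfloor t/\Delta\rfloor,N\}$. Taking $\delta=z/2$ proves the lower bound.

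**Part (ii).** Here $z<y^\circ$. So $f$ is strictly increasing on $[0,z]$ with $f'(z)>0$, which gives $z-y\le C\,(f(z)-f(y))$ on that interval. By (6),

$$zP_1(\tau\le n\Delta)=E_0[z-y_{n\Delta}]\le C\rho n.\qquad\square$$

**Proof of Corollary 2.** If $g>r$, the lower bound follows from (3) at $t=T_\rho$ and Proposition 1(i). For the upper bound, (3) and (11) give

$$w\le C\rho\int_0^{T_\rho}re^{(g-r)t}\,dt+e^{-rT_\rho}=O(\rho^{r/g}).$$

If $g<r$, choose $\vartheta\ge\theta$ with $0<\vartheta-1/\Delta<r$. Then (3) and (11) give $w=O(\rho)$, and full transparency attains this order. □

## Appendix III. Proofs of Proposition 4 and Corollary 5

Put $\hat y=ze^{-s}$ and $m=(1-z)\hat y^{1/\kappa}$, so that $f(\hat y)\ge m$. Equation (5) is equivalent to $f(zq)=m$. Thus $\underline y=zq_0(s)$ is the smallest solution of $f(y)=m$, and $0<\underline y\le\hat y$. By the shape of $f$, equality $\underline y=\hat y$ holds exactly when $s=0$ and $z\le y^\circ$. Otherwise $\underline y<y^\circ$ and $f>m$ on $(\underline y,\hat y)$.

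The three cases of the proposition can be written as one formula:

$$zq(s)=\frac{m\bar y}{f(\bar y)},\qquad \bar y=\min\big\{\hat y,\ \max\{\underline y,1-\kappa\}\big\}. \tag{14}$$

At $s=0$, this gives $q(0)=1$ if $z\le y^\circ$. If $z>y^\circ$, then $1-\kappa<y^\circ$ implies $zq(0)\le\bar y<z$. This proves the last assertion of the proposition.

**Step 1: No policy does better.** Take any sequence of IC policies as $\rho\to0$, and let $n=\lceil t_\rho/\Delta\rceil$. Every subsequence has a further subsequence along which the $P_0$-law of $y_{n\Delta}$ converges weakly, say to that of $Y$. Then $0\le Y\le\hat y$, and $Ef(Y)\ge m$ by (6). Since $zP_1(\tau>t_\rho)\ge E_0y_{n\Delta}$, it suffices to show that $EY\ge zq(s)$.

If $\underline y=\hat y$, then $f<m$ on $[0,\hat y)$. Hence $Y=\hat y$ almost surely, as required. Assume from now on that $\underline y<\hat y$.

Suppose first that $\underline y<1-\kappa$. The function $f(y)/y$ increases up to $1-\kappa$ and decreases afterwards, so $\bar y$ maximizes it on $(0,\hat y]$. Therefore

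$$m\le Ef(Y)\le\frac{f(\bar y)}{\bar y}\,EY,$$

which is the required bound.

Suppose next that $\underline y\ge1-\kappa$, so that $zq(s)=\underline y$. Let $L$ be the tangent to $f$ at $\underline y$. Its slope is positive. I claim that $f\le L$ on $[0,1]$.

If $\kappa\ge1$, this holds because $f$ is concave. If $\kappa<1$, then $f$ is convex below $y_1=(1-\kappa)/(1+\kappa)$ and concave above it. Since $\underline y>y_1$, we have $f\le L$ on $[y_1,1]$. Also,

$$L(0)=\kappa^{-1}\underline y^{1/\kappa}(\underline y+\kappa-1)\ge0=f(0),$$

so convexity gives $f\le L$ on $[0,y_1]$ as well.

Consequently $L(\underline y)=m\le Ef(Y)\le L(EY)$, and so $EY\ge\underline y$.

**Step 2: Building a reserve.** If $\underline y=\hat y$, then $q(s)=1$ and nothing remains to prove. Otherwise, fix a small $\delta>0$. I claim that there is an $h_\delta>0$ with the following property. For all small $\rho$, a policy from Lemma 8(a) reaches a chart date $t'_\rho$, with $t_\rho-t'_\rho\to\infty$, in a state satisfying

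$$b\le1-z+\delta,\qquad y\le\hat y+\delta,\qquad b+y\le1-h_\delta. \tag{15}$$

If $s=0$, then $\theta\Delta>1$. Use the policy of Appendix II with $t'_\rho=N\Delta$, and apply (13).

If $s>0$, keep $b_t=1-z$ and $\alpha_t=0$ until the last chart date before $t_\rho-\sqrt{t_\rho}$. Then $y\to\hat y<z$, and we may take $h_\delta=(z-\hat y)/2$.

**Step 3: Spending the reserve.** Fix $\tilde y\in(\underline y,\hat y)$ and define $x>0$ by $\tilde y=\hat ye^{-\kappa x}$. The inequality $f(\tilde y)>m$ is equivalent to

$$(1-z)e^x+\hat ye^{-\kappa x}<1.$$

Choose $\delta$ so small that $(1-z+\delta)e^x+(\hat y+\delta)e^{-\kappa x}<1$, and start from a state satisfying (15). The function

$$\chi(v)=be^v+ye^{-\kappa v}$$

is convex. Its values at $0$ and $x$ are at most $1-\varepsilon$, for some $\varepsilon>0$ independent of $\rho$. Hence $\chi\le1-\varepsilon$ on $[0,x]$.

Take an integer $J>x$ large enough that

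$$(1-x/J)^{-(j+1)}\le e^{xj/J}+\varepsilon\qquad(0\le j<J).$$

Number the periods after $t'_\rho$ by $j=0,\dots,J-1$. In period $j$, set $\alpha_t=x/J$ and $b_t=b(1-x/J)^{-(j+1)}$. Then $y_t\le ye^{-\kappa xj/J}$, so

$$b_t+y_t\le\chi(xj/J)+\varepsilon\le1,$$

and (7) holds.

After these $J$ periods, apply Lemma 8(b). Since $t_\rho-t'_\rho-J\Delta\to\infty$,

$$\limsup_{\rho\to0}\,z\big(1-D(t_\rho)\big)\le\frac{(\hat y+\delta)e^{-\kappa x}\,(1-z+\delta)(1-x/J)^{-J}}{1-(\hat y+\delta)e^{-\kappa x}}.$$

Let $J\to\infty$ and then $\delta\to0$. The right side tends to

$$\frac{\tilde y(1-z)e^x}{1-\tilde y}=\frac{m\tilde y}{f(\tilde y)}.$$

Letting $\tilde y\to\bar y$ and using (14) completes the proof. □

**Proof of Corollary 5.** Suppose $\theta\Delta>1$. Let $t_1=T_\rho+r^{-1/2}$ and $t_2=T_\rho+(r\rho)^{-1/2}$. Proposition 4 applies to both dates with $s=0$. By (3) and (11),

$$e^{-\sqrt r}\rho^{r/g}D(t_1)\le w\le Cr/g+\rho^{r/g}D(t_2)+e^{-\sqrt{r/\rho}},$$

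which gives the claim. If $\theta\Delta\le1$, then by (3) and Proposition 4,

$$w\le D\big((r\rho)^{-1/2}\big)+e^{-\sqrt{r/\rho}}\to0.\qquad\square$$

## Appendix IV. Proofs of Propositions 6 and 7

**Proof of Proposition 6.** Apply Lemma 9 with $\eta\in(0,\Delta)$ chosen so that $\eta\theta e^{\theta\Delta}\le1/2$. Under a prompt policy, $\tau\le(n+1)\Delta-\eta$ implies $A_n\ge\eta$, and hence $\Pi_{n+1}=0$. By (8),

$$H_{n+1}\le G(\Delta)-G(\Delta-\eta)\le\kappa\rho+\tfrac12(H_n+\kappa\rho).$$

So $H_n\le3\kappa\rho$ for every $n$, and (9) gives the bound on discovery. Flow welfare is at most $P_1(\tau\le t)$, so prompt policies yield welfare $O(\rho)$. When $r<g$, Corollary 2 shows that this is $o(w)$. □

**Proof of Proposition 7.** Suppose $\theta\Delta<1$, and choose $\eta>0$ with $\theta(\Delta+\eta)<1$. Let

$$\zeta=\Delta+\inf\{v:X_v\ge\eta\},\qquad I=E_0X_{t\wedge\zeta}.$$

An agent at time $v$ knows whether $v<\zeta$, so (1) holds with weight $\mathbf 1\{v<\zeta\}$. Also $X_{t\wedge\zeta}\le\Delta+\eta$. Arguing as in (10) and integrating over $v\le t$,

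$$(1-z)I\le zE_1\int_0^{t\wedge\zeta}a_v\mathbf 1\{\tau\le v\}\,dv\le z(\Delta+\eta)\,P_1(\tau\le t\wedge\zeta).$$

The event $\{\tau\le t\wedge\zeta\}$ is unchanged if $\zeta$ is computed along the no-news path. Its probability is therefore at most $\lambda(\rho t+I)$. Thus $I\le\theta(\Delta+\eta)(\rho t+I)$, which gives $I\le C\rho t$.

On every path, either $t\le\zeta$ or $X_{t\wedge\zeta}\ge\eta$. Hence

$$P_1(\tau\le t)\le\lambda\rho t+E_0\min\{1,\lambda X_t\}\le\lambda\rho t+(\lambda+1/\eta)I\le C\rho t.$$

Now suppose $\theta\Delta>1$. An agent at time $t$ in period $n$ sees only part of the path before $n\Delta$, because $t-\Delta<n\Delta$. The policies of Lemma 8 are IC given that entire path, so they are IC under the lag. The claim follows from Steps 2 and 3 of Appendix III with $s=0$ and the monotonicity of $D$. □
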